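\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\med}{\operatorname{med}}
\newcommand{\E}{\mathrm{E}}
\allowdisplaybreaks
\title{The sharp Hotelling--Solomons bound for the median of subsample means when the sampling fraction is small}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Given $n$ numbers, take the median of the means of all their $m$-element subsets. We find its largest possible distance from the overall mean, in standard deviations, for all $m\ge2$ and $n\ge Cm$, where $C$ is an absolute constant that we do not compute. The answer is $\{(n-k)/k\}^{1/2}$, where $k$ is the least integer with $\binom km>\frac12\binom nm$. The formula fails for infinitely many pairs with $n/m$ near $2+\sqrt2$. For $m=2$, the Hodges--Lehmann estimator over distinct pairs, it holds for every $n\ge5$ except $n=7$.
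\end{abstract}

\section{Introduction}
Let $x_1,\dots,x_n$ be real numbers, not all equal, and put
\[
\bar x=\frac1n\sum_{i=1}^n x_i,\qquad s^2=\frac1n\sum_{i=1}^n(x_i-\bar x)^2,\qquad \bar x_A=\frac1{|A|}\sum_{i\in A}x_i .
\]
Write $\med_m x$ for the median of the $N=\binom nm$ numbers $\bar x_A$ with $|A|=m$, taking the midpoint of the two middle values when $N$ is even. Thus $\med_1x$ is the ordinary median, and $\med_2x$ is the estimator of Hodges and Lehmann (1963) formed from distinct pairs. For general $m$, see Serfling (1984).

The numbers $\bar x_A$ have mean $\bar x$ and variance $s^2(n-m)/\{m(n-1)\}$. The inequality of Hotelling and Solomons (1932) therefore gives
\begin{equation}\label{HS}
\frac{|\med_mx-\bar x|}{s}\le\Bigl\{\frac{n-m}{m(n-1)}\Bigr\}^{1/2}.
\end{equation}
For $m=1$ the best bound is known for each $n$. The odd case goes back to Majindar (1962), Boyd (1971) and Hawkins (1971), and Maruyama (2023) treats both parities. His two formulas can both be written as $\{(n-k)/k\}^{1/2}$, where $k=\lfloor n/2\rfloor+1$ is the smallest majority. This suggests defining, for general $m$,
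\begin{equation}\label{kdef}
k=\min\Bigl\{l:\binom lm>\frac12\binom nm\Bigr\}
\end{equation}
and asking whether the same formula holds. Applying Maruyama's theorem to the $N$ subset means improves \eqref{HS} only by a factor $1-O(1/N)$. Its proof does not carry over either, because $\med_mx$ is in general not a fixed linear combination of order statistics.

Two lines of earlier work are close to this question. The first concerns independent sampling. Hoeffding and Shrikhande (1955) studied extremal tails of i.i.d.\ sums under moment conditions, and {\L}uczak, Mieczkowska and \v Sileikis (2016) related the first-moment problem to fractional covers of hypergraphs. Li and Prokhorov (2024, Corollary 1) state the bound $(2^{1/m}-1)^{1/2}$ for the median of a mean of $m$ standardized i.i.d.\ variables. They deduce it from a tail bound $(1+t^2)^{-m}$ asserted for all $t>0$. That tail bound fails for $m\ge2$ and large $t$, where one large summand can give probability of order $t^{-2}$, so we do not use it.

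The second is the Manickam--Mikl\'os--Singhi problem, which asks when at least $\binom{n-1}{m-1}$ subsets must satisfy $\bar x_A\ge\bar x$. Alon, Huang and Sudakov (2012) proved this for $n\ge33m^2$, and Pokrovskiy (2015) for $n\ge10^{46}m$; see arXiv:2612.40513 for recent work on the constant. A count of this kind accounts for the rounding in \eqref{kdef}, which the independent model does not detect. We prove the version that we need.

\begin{thm}\label{thm1}
There is an absolute constant $C$ such that, for all $m\ge2$ and $n\ge Cm$,
\begin{equation}\label{main}
\frac{|\med_mx-\bar x|}{s}\le\Bigl(\frac{n-k}{k}\Bigr)^{1/2},
\end{equation}
with $k$ as in \eqref{kdef}. Equality holds if and only if the data take two values, with multiplicities $k$ and $n-k$.
\end{thm}

\begin{thm}\label{thm2}
For $m=2$, the conclusions of Theorem \ref{thm1} hold for every $n\ge5$ with $n\ne7$. For $n=7$ the sharp bound is $(9/40)^{1/2}$, attained by $(1,1,0,0,0,0,0)$.
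\end{thm}

For fixed $m$ and $n\to\infty$, the ratio of the bounds \eqref{main} and \eqref{HS} tends to $\{m(2^{1/m}-1)\}^{1/2}$. This is about $0.910$ for $m=2$ and decreases to $(\log2)^{1/2}\approx0.833$.

The condition $n\ge Cm$ cannot be relaxed to $n>2m$, even for large $m$. Take any of the infinitely many $n\ge7$ for which $n/(2+\sqrt2)$ has fractional part below $0.1$, and let $m$ be its integer part. Then $2(n-m)(n-m-1)<n(n-1)$, so $k=n-1$ and the data $(1,1,0,\dots,0)$ have $\med_mx=1/m$. Hence
\[
\frac{(\med_mx-\bar x)^2}{s^2}=\frac{(n-2m)^2}{2m^2(n-2)}>\frac1{n-2}>\frac{n-k}k .
\]
We do not know the best value of $C$. Theorems \ref{thm1} and \ref{thm2} are proved in Sections \ref{sec2} and \ref{sec3}.

\section{Proof of Theorem 1}\label{sec2}
For a vector $y$, write $y(A)=\sum_{i\in A}y_i$ and let $\|y\|$ be the Euclidean norm. Put $a^\pm=\max(\pm a,0)$. If a fraction $r$ of the entries of a vector $w$ is sampled without replacement, the sum $R$ of the sample satisfies
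\begin{equation}\label{mom}
\E R=r\sum_iw_i,\qquad \mathrm{Var}\,R\le r\|w\|^2 .
\end{equation}
Two further tools, Lemmas \ref{lem:sample} and \ref{lem:iid}, are proved at the end of the section. We reduce the theorem to the following property of $(n,m)$.

\begin{quote}
(P) Suppose that $y\in\mathbb R^n$, $\|y\|^2\le k$, and the family $\mathcal F$ of $m$-sets $A$ with $y(A)\ge m$ has at least $N/2$ members. Then either $y$ is the indicator of a $k$-set, or $\mathcal F$ consists of all $m$-subsets of a $(k-1)$-set.
\end{quote}

\paragraph{Step 1: (P) implies the theorem when $2m\le k<n$.}
Let $z_i=(x_i-\bar x)/s$ and $b=\{(n-k)/k\}^{1/2}$. By symmetry it suffices to bound $\med_mz=(t_1+t_2)/2$ from above, where $t_1\ge t_2$ are the middle values of the $\bar z_A$, equal when $N$ is odd. We may assume $t_1\ge b$. Put
\begin{equation}\label{ydef}
y_i=\frac{1+t_1z_i}{1+t_1^2},\qquad\text{so that}\qquad \|y\|^2=\frac n{1+t_1^2}\le k .
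\end{equation}
Then $\mathcal F=\{A:\bar z_A\ge t_1\}$, and (P) applies.

If $y$ is the indicator of a $k$-set, the data take two values and $k$ of the $z_i$ equal the larger one, $b$. For any such data, \eqref{kdef} gives $\med_mz=b$.

Otherwise $\mathcal F$ consists of the $m$-subsets of a $(k-1)$-set $K$, and $|\mathcal F|=N/2$ by \eqref{kdef}. So $t_2=\bar z_A<t_1$ for some $m$-set $A\not\subset K$. Choose $K'\subset K\setminus A$ of size $k-m\ge m$. Averaging over its $m$-subsets gives $\bar z_{K'}\ge t_1$. Hence
\[
\med_mz\le\frac{mt_2+(k-m)t_1}{k}\le\bar z_{A\cup K'}<b .
\]
The last inequality is the Cauchy--Schwarz bound for the mean of $k$ standardized values (Mallows and Richter, 1969). It is strict because $z$ is not constant on $A\cup K'$.

\paragraph{Step 2: a counterexample to (P) is close to an indicator.}
Put $j=n-k$, $\varepsilon=m/n$ and
\[
P_i=\binom{n-i}m\Big/N=\prod_{l=0}^{m-1}\Bigl(1-\frac i{n-l}\Bigr).
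\]
From $P_j>1/2\ge P_{j+1}$ we obtain
\begin{equation}\label{jest}
(1-2^{-1/m})(n-m)-1\le j<(1-2^{-1/m})n .
\end{equation}
For small $\varepsilon$, this and $P_1>1/2$ give $2m\le k<n$. It remains to exclude a sequence of counterexamples to (P) with $m\ge2$ and $\varepsilon\to0$. In Steps 2--4, asymptotic notation refers to such a sequence, and inequalities are asserted for its sufficiently late terms.

Keep $\mathcal F$ fixed and replace $y$ by the unique vector of least norm with $y(A)\ge m$ for all $A\in\mathcal F$. It is still not the indicator of a $k$-set, since any change makes $\|y\|^2<k$. The vectors $y^+$ and $1+a(y-1)$, $a>0$, satisfy the same constraints. Minimality therefore gives $y\ge0$ and $\sum y_i(y_i-1)=0$. Put $w=1-y$ and relabel so that $1\ge w_1\ge\dots\ge w_n$. Then
\[
\tau:=\sum_iw_i=\|w\|^2=n-\|y\|^2\ge j .
\]
Let $A$ be a uniform random $m$-set and $S=w(A)$. Since $\Pr(S\le0)\ge1/2$, Cantelli's inequality and \eqref{mom} give $\varepsilon\tau\le1$.

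We now compare with sampling with replacement. In $m$ independent draws from $\{1,\dots,n\}$, let $c_l$ be the multiplicity of the $l$th distinct index, or $0$ if there is none. Let $i_1,\dots,i_m$ be an independent ordered sample without replacement. Then $\sum_lc_ly_{i_l}$ is distributed as a sum of $m$ independent copies $Y_l$ of a uniformly chosen entry $Y$ of $y$. Since $\sum_l(c_l-1)=0$ and $\E\sum_l(c_l-1)^2=m(m-1)/n$,
\[
\E\Bigl\{\sum_l(c_l-1)y_{i_l}\Bigr\}^2=\frac{m(m-1)}{n(n-1)}\sum_i(y_i-\bar y)^2\le\varepsilon^2\tau\le\varepsilon .
\]
With $\delta=\varepsilon^{1/3}$, it follows that $\Pr\{\sum_l(Y_l+\delta/m)\ge m\}\ge1/2-\delta$.

Let $\varphi(y)=y^2-\eta h(y)$, where $h(y)=\{y(1-y)/(1+y)\}^2$ and $\eta$ is the absolute constant of Lemma \ref{lem:iid}. That lemma gives $\E\varphi(Y+\delta/m)>(1/2-2\delta)^{1/m}$. Using $|\varphi'(y)|\le4y$, $\E Y\le1$ and \eqref{jest}, we get
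\[
\varepsilon\tau+\eta\varepsilon\sum_ih(y_i)=m\{1-\E\varphi(Y)\}\le m(1-2^{-1/m})+o(1)=\varepsilon j+o(1).
\]
Thus $\varepsilon(\tau-j)$ and $\varepsilon\sum h(y_i)$ tend to zero.

Let $I=\{i:w_i\ge1/2\}$ and $J=\{1,\dots,j\}$. Since $h(y)\ge\min\{y^2,(1-y)^2\}/9$, we have $\varepsilon\|w-1_I\|^2\to0$. Comparing norms gives $\varepsilon(|I|-j)\to0$. Both sets are initial segments, so $\varepsilon\|w-1_J\|^2\to0$. Put
\[
V=\{j+1,\dots,n\},\qquad \rho=m/k,\qquad \sigma=w(V),\qquad t=w_{j+1}.
\]
Here $\varepsilon\le\rho\le2\varepsilon$ and $\sigma=\tau-j+\sum_J(1-w_i)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{close}
\rho\sum_J(1-w_i)\to0,\qquad\rho\sigma\to0 .
\end{equation}
The condition $\|y\|^2\le k$ reads
\begin{equation}\label{ball}
\sum_J(1-w_i)^2+\sum_Vw_i^2\le2\sigma .
\end{equation}
As $w\ne1_J$, we have $\sigma>0$ and $0<t\le1$.

\paragraph{Step 3: bounds for the entries in $V$.}
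Let $R$ be the sum of $w$ over a random $m$-subset of $V$, and let $p=\Pr(R>0)$. Put $H=A\cap J$ and $\Gamma=\Pr(H\ne\emptyset,\,S\le0)$. Then
\[
P_j(1-p)+\Gamma=\Pr(S\le0)\ge\tfrac12\ge P_{j+1}=P_j(1-\rho).
\]
By \eqref{close} and \eqref{ball}, $v:=\rho\sum_Vw_i^2+\rho^2\sigma^2\le3\rho\sigma\to0$. Together with Lemma \ref{lem:sample}(a), this yields
\begin{equation}\label{two}
p\le\rho+\Gamma/P_j,\qquad \rho\sigma+\E R^-=\E R^+\le\{t+o(1)\}p .
\end{equation}

By \eqref{ball}, at most $8\sigma$ indices in $J$ have $w_i<1/2$. A union bound and Chebyshev's inequality give $\Gamma\le8\rho\sigma+4v\le20\rho\sigma$. So \eqref{two} implies $\sigma\le\{t+o(1)\}(1+40\sigma)$. If $w_j<1/2$, then $\sigma>1/8$ and hence $t\ge1/50$. In either case $w_j\ge1/50$.

Thus $1/50\le w(H)\le|H|$ whenever $H\neq\emptyset$, and $\E\{|H|-w(H)\}\to0$ by \eqref{close}. Also $\Pr(H\ne\emptyset)<P_j$, and by \eqref{jest},
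\[
\frac{\Pr(|H|=1)}{P_j}=\frac{jm}{k-m+1}\le m(2^{1/m}-1)+o(1)\le0.83 .
\]
For $a=1,2$ we conclude that
\begin{equation}\label{inv}
\E\{w(H)^{-a};H\ne\emptyset\}\le\frac{\Pr(|H|=1)+\Pr(H\ne\emptyset)}2+o(1)\le0.92P_j .
\end{equation}

Let $R_l$ be the sum of the first $l$ draws making up $R$. Given those draws, $R$ has mean $(1-r)R_l+r\sigma$, where $r=(m-l)/(k-l)\le\rho$. By Jensen's inequality, for $\theta>0$,
\[
\E R^-\ge\{(1-\rho)\theta-\rho\sigma\}\Pr(R_l\le-\theta).
\]
Condition on $H$ and take $l=m-|H|$ and $\theta=w(H)$. Then \eqref{inv} gives $\Gamma/P_j\le0.93\,\E R^-$. Substituting in \eqref{two} and using $t\le1$, we find
\[
\rho\sigma+0.06\,\E R^-\le\{t+o(1)\}\rho .
\]
Hence $\sigma\le t+o(1)$ and $p=O(\rho)$. Put $W=V\setminus\{j+1\}$ and $\omega=\sum_Ww_i^2$. Lemma \ref{lem:sample}(b) and \eqref{ball} now give
\begin{equation}\label{omega}
\sigma=O(t),\qquad\omega=O(t^2),\qquad\omega\le2\sigma-t^2\le1+o(1).
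\end{equation}

\paragraph{Step 4: the exact count.}
Let $A'$ and $B$ be random disjoint subsets of $W$, of sizes $m$ and $l<m$. Put $p'=\Pr\{w(A')>0\}$ and let $\theta\ge t$. We estimate
\[
\Pi=\Pr\{w(A')>0,\ w(B)\le-\theta\}
\]
in two ways. If $w(B)\le-\theta$, then $w(W\setminus B)\ge\sigma>0$. Lemma \ref{lem:sample}(c), applied given $B$, shows that
\[
\Pi\ge\{1-o(1)\}\,\rho\,\Pr\{w(B)\le-\theta\}.
\]
On the other hand, \eqref{mom} gives
\[
\E\{w(B)^2\mid A'\}\le\{1+o(1)\}\bigl[\rho\omega+\rho^2\{\sigma-t-w(A')\}^2\bigr].
\]
By Lemma \ref{lem:sample}(a) and \eqref{omega}, $\E[\{w(A')^+\}^2]=O(t^2)p'$. Chebyshev's inequality, applied given $A'$, therefore shows that
\[
\Pi\le\{1+o(1)\}\,\rho\,p'\{\omega+O(\rho t^2)\}/\theta^2 .
\]
Comparing the two estimates, we obtain, uniformly in $l<m$ and $\theta\ge t$,
\begin{equation}\label{exchange}
\Pr\{w(B)\le-\theta\}\le p'\omega'/\theta^2,\qquad\text{where }\omega'\le1+o(1)\text{ and }\omega'=O(t^2).
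\end{equation}

Condition on a nonempty value of $A\setminus W$ and apply \eqref{exchange} to $B=A\cap W$. Take $\theta=w(H)$ if $H\ne\emptyset$, and $\theta=t$ if $A\setminus W=\{j+1\}$. By \eqref{inv},
\begin{equation}\label{outside}
\Pr(A\not\subset W,\ S\le0)\le p'\omega'(0.92P_j+\rho/t^2)\le0.93\,p'P_{j+1}.
\end{equation}
Since $\Pr(A\subset W,\,S\le0)=(1-p')P_{j+1}$, it follows that
\[
\tfrac12\le\Pr(S\le0)\le(1-0.07p')P_{j+1}\le\tfrac12 .
\]
So $p'=0$ and $P_{j+1}=1/2$. By \eqref{outside}, every member of $\mathcal F$ lies in $W$. As $|\mathcal F|\ge N/2$, the family $\mathcal F$ consists of all $m$-subsets of the $(k-1)$-set $W$. This contradicts the choice of the counterexample and proves Theorem \ref{thm1}.

\medskip
The first lemma uses a stopping argument of the kind familiar from the inequalities of Ottaviani and Hoffmann-J{\o}rgensen.

\begin{lemma}\label{lem:sample}
Let $R$ be the sum of $m$ entries sampled without replacement from $w\in\mathbb R^L$, where $\rho=m/L\le1/2$. Put $\sigma=\sum w_i$, $v=\rho\|w\|^2+\rho^2\sigma^2$ and $p=\Pr(R>0)$.
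\begin{itemize}
\item[(a)] If $t\ge0$ and all $w_i\le t$, then $\E\{(R^+)^2\}\le p(t+6\sqrt v)^2$ and $\E R^+\le p(t+6\sqrt v)$.
\item[(b)] If $\sigma>0$, $p\le K\rho$ and $144K\sqrt\rho\le1$, then $\sigma+\|w\|\le24K\max_iw_i$.
\item[(c)] If $\sigma>0$ and $144\sqrt\rho\le1$, then $p\ge\rho(1-1152\rho)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Assume $v>0$, and let $T$ be the first $l\le m$ at which the partial sum $R_l$ exceeds $4\sqrt v$, with $T=\infty$ if there is none. On $\{T\le m\}$ put $r=(m-T)/(L-T)\le\rho$ and $Z=R-(1-r)R_T$. Given the first $T$ draws, $Z$ has mean $r\sigma$ and second moment at most $v$, by \eqref{mom}. Since $R>2\sqrt v+Z$, Chebyshev's inequality gives $p\ge\frac34\Pr(T\le m)$. Moreover,
\[
R^+\le(t+4\sqrt v)1_{\{R>0\}}+|Z|1_{\{T\le m\}} .
\]
Minkowski's inequality gives the first claim, and Cauchy--Schwarz then gives the second.

(b) Put $t=\max w_i$, $\Lambda=\sigma+\|w\|$, $d^2=\sum(w_i-\bar w)^2$ and $Z=R-\rho\sigma$. Then $\E Z^2\ge\rho d^2/2$. Sampling with replacement can only increase the expectation of a convex function of the sum (Hoeffding, 1963, Theorem 4), so $\E Z^4\le(\rho+3\rho^2)d^4\le\frac52\rho d^4$. H\"older's inequality gives $\E|Z|\ge\rho d/5$. Hence $\E R^+\ge\rho\max(\sigma,d/10)$. Since $\Lambda\le2\sigma+d$ and $v\le\rho\Lambda^2$, part (a) yields
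\[
\Lambda\le12\,\E R^+/\rho\le12K(t+6\sqrt\rho\,\Lambda)\le12Kt+\Lambda/2 .
\]

(c) We may assume $p\le\rho$, so that $\Lambda\le24t$ by (b). A fixed largest entry is drawn with probability $\rho$. Given this, the sum of the other draws has second moment at most $2\rho\Lambda^2\le1152\rho t^2$. Chebyshev's inequality finishes the proof.
\end{proof}

The second lemma is a tail bound for independent sampling. The function $h$ vanishes only at $0$ and $1$, which is what located the near-extremal vectors in Step 2. The proof combines optimality conditions with Lindeberg's replacement method. For earlier comparisons with Bernoulli sums, see Bentkus (2004).

\begin{lemma}\label{lem:iid}
Let $h(y)=\{y(1-y)/(1+y)\}^2$. There is an absolute constant $\eta\in(0,1/4)$ such that the following holds with $\varphi(y)=y^2-\eta h(y)$. If $m\ge2$, $1/2-\eta\le u^m\le1/2$, and $Y_1,\dots,Y_m$ are independent copies of $Y\ge0$ with $\E\varphi(Y)\le u$, then
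\[
\Pr(Y_1+\dots+Y_m\ge m)\le u^m .
\]
\end{lemma}

\begin{proof}
Suppose there are counterexamples with $\eta\to0$; asymptotic notation now refers to them. The derivative of $y(1-y)/(1+y)$ lies in $[-1,1]$ for $y\ge0$. Hence $h\le y^2$, $|h'|\le2y$, and
\begin{equation}\label{hb}
\max\{h,\tfrac12|(1-y)h'|\}\le\min(1,y)(1-y)^2,\qquad|1-y|h\le y(1-y)^2 .
\end{equation}
In particular, $\varphi$ is increasing and $\varphi(y)\ge(1-\eta)y^2$.

\emph{Optimality conditions.} The laws with $\E\varphi(Y)\le u$ form a weakly compact set, on which $q=\Pr(\sum Y_i\ge m)$ is upper semicontinuous. Take a maximizer, so that $q>u^m$, and put $g(y)=\Pr(y+Y_2+\dots+Y_m\ge m)$. Differentiating $q$ along mixtures shows that $\int g\,dQ\le q$ for every feasible law $Q$.

The function $a\mapsto\sup\{\int g\,dQ:\int\varphi\,dQ\le a\}$ is concave and nondecreasing, and equals $q$ at $u$. Let $\beta\ge0$ be a supergradient there and put $\alpha=q-\beta u$. Then $g\le\alpha+\beta\varphi$, so $\alpha\ge0$. If $\beta=0$, then $q\ge g(m)=1$, which forces $Y\ge1$ and contradicts $\E\varphi(Y)<1$. So $\beta>0$. Since $\E g(Y)=q$, every maximizer satisfies
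\begin{equation}\label{contact}
\E\varphi(Y)=u,\qquad g(Y)=\alpha+\beta\varphi(Y)\quad\text{a.s.}
\end{equation}
In particular $Y$ is bounded.

Replacing $Y$ by $|1+a(Y-1)|$, $a>0$, does not decrease $q$. By the first equality in \eqref{contact}, it cannot decrease $\E\varphi(Y)$. Differentiating at $a=1$ gives $\E\{(Y-1)\varphi'(Y)\}=0$.

Put $X=1-Y$, $\pi=1-u$, $\lambda=m\pi$ and $D=\E(YX^2)$. Here $D>0$, since otherwise $Y\in\{0,1\}$ and $q=u^m$. By \eqref{hb}, both $|\E Y^2-u|$ and $|\E Y^2-\E Y|$ are at most $\eta\min(D,\E X^2)$. Consequently
\begin{equation}\label{match}
\E X=\pi+o\{\min(D,\pi)\},\qquad\E X^2=\pi+o\{\min(D,\pi)\}.
\end{equation}
Since $u^m\to1/2$ and $m\ge2$, we eventually have
\begin{equation}\label{const}
\frac47\le\lambda\le0.7,\qquad\frac u\lambda\le1.445,\qquad\lambda+u\ge1.25 .
\end{equation}

\emph{Four relations for the overshoot.} Let $S=\sum X_i$ and $U=S^-$, so that $q=\Pr(S\le0)$. Put $e_1=\E U/(\lambda u)$ and $e_2=\E U^2/(\lambda u)$.

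First, with $c=\lambda+u$ we have $c^2q+2c\,\E U+\E U^2\le\E(c-S)^2=uc+o(1)$. Hence
\begin{equation}\label{r1}
2.5e_1+e_2\le\tfrac12(u/\lambda-\lambda/u)+o(1)\le0.38 .
\end{equation}

Second, let $Y'$ be an independent copy of $Y$. The convex function $y\mapsto\E(U\mid Y_1=y)$ has right derivative $g$. Therefore
\[
\E U^2+\E S\,\E U=m\,\mathrm{Cov}(Y_1,U)\ge\frac m2\E\{(Y-Y')^2g(\min(Y,Y'))\}.
\]
By \eqref{contact} and $g\le1$,
\[
g(\min(Y,Y'))\ge\alpha+\frac{\beta^2\varphi(Y)\varphi(Y')}{1-\alpha}\qquad\text{a.s.}
\]
By \eqref{match}, $\frac12\E(Y-Y')^2=\{1+o(1)\}\pi u$ and
\[
\tfrac12\E\{(Y-Y')^2YY'\}=D\,\E Y-(\E Y^2-\E Y)^2=\{1+o(1)\}uD .
\]
The Cauchy--Schwarz inequality then gives $\frac12\E\{(Y-Y')^2Y^2Y'^2\}\ge\{1-o(1)\}uD^2/\pi$. With $B=\beta D/\pi$, we obtain
\begin{equation}\label{r2}
\alpha+\frac{B^2}{1-\alpha}\le\{1+o(1)\}(\lambda e_1+e_2).
\end{equation}
In particular $\alpha\le0.39$ and $\beta=(q-\alpha)/u\ge0.1$.

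Third, $\E U=m\E\{(Y-1)g(Y)\}=m\beta D-\lambda\alpha+o(mD)$, by \eqref{hb}--\eqref{match}. Thus
\begin{equation}\label{r3}
B=\{1+o(1)\}(\alpha+ue_1).
\end{equation}

Fourth, let $\psi(a)=\{(1-a)^+\}^3-(a^-)^3$. Then $\E\psi(S)\ge q+3\E U+3\E U^2$, while $\E\psi(\sum_{l=1}^m\xi_l)=u^m$ for independent Bernoulli$(\pi)$ variables $\xi_l$. Take these independent of the $X_l$, and for $0\le i<m$ put
\[
f_i(a)=\E\psi(a+X_1+\dots+X_{m-1-i}+\xi_1+\dots+\xi_i).
\]
We have $\psi'''=-6\cdot1_{(0,1)}$ a.e. Since $\lambda\le1$, the largest atom of $\xi_1+\dots+\xi_i$ is $u^i$. Hence $f_i'''\ge-6u^i$ a.e. Hermite interpolation at the nodes $0,0,1$ gives a quadratic $Q_i$, equal to $f_i$ at $0$ and $1$, with
\[
f_i(a)\le Q_i(a)+u^ia^2(1-a)\qquad(a\le1).
\]
Its linear and quadratic coefficients are $O(1)$, because $|\psi'(a)|\le3+6|a|$ and $0\le\psi''\le6$. By \eqref{match}, $\E f_i(X)-\E f_i(\xi_1)\le u^iD+o(D)$, uniformly in $i$. Summing over $i$ and using $q>u^m$, we get
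\[
3(\E U+\E U^2)\le(1-u^m)D/\pi+o(mD)=\{\tfrac12+o(1)\}D/\pi .
\]
Since $D/\pi=Bu/(q-\alpha)$, this implies
\begin{equation}\label{r4}
3\lambda(1-2\alpha)(e_1+e_2)\le\{1+o(1)\}B .
\end{equation}

\emph{The contradiction.} By \eqref{r2}, $e_1+e_2>0$. Put $\theta=e_1/(e_1+e_2)$ and $r=\alpha/(1-\alpha)$. By \eqref{r2} and \eqref{r3}, $r\le\{1+o(1)\}(\lambda e_1+e_2)$. With \eqref{const} and \eqref{r1}, this gives
\[
r\le0.38\,\frac{1-0.3\theta}{1+1.5\theta}+o(1).
\]
Insert \eqref{r3} in \eqref{r4} and divide by $\lambda(1-\alpha)(e_1+e_2)$. The first bound on $r$ and \eqref{const} give
\[
3(1-r)\le1.75(1-\theta)+\theta+1.5(1+r)\theta+o(1),
\]
that is, $1.25-0.75\theta\le r(3+1.5\theta)+o(1)$. Therefore
\[
(1.25-0.75\theta)(1+1.5\theta)\le0.38(3+1.5\theta)(1-0.3\theta)+o(1).
\]
For $0\le\theta\le1$, the left side is at least $1.25$ and the right side is at most $1.216+o(1)$. This is impossible.
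\end{proof}

\section{Proof of Theorem 2}\label{sec3}
Let $m=2$ and $n\ge5$, so that $4\le k<n$. We check (P) for $n\ne7$; Step 1 then applies. As in Step 2, replace $y$ by the vector of least norm with $y_i+y_l\ge2$ for all $\{i,l\}\in\mathcal F$. Let $G\supset\mathcal F$ be the graph of all pairs with $y_i+y_l\ge2$, and let $e$ be its number of edges.

By the Karush--Kuhn--Tucker conditions, there are nonnegative weights on the edges with $y_i+y_l=2$ whose sum at each vertex $i$ is $y_i$. It follows that $0\le y_i<2$, and vertices of value $0$ are isolated. The vertices of value $1$ form a clique, the \emph{core}, whose size is not $1$. The other vertices fall into \emph{blocks}. A block of type $(p,q)$, $p<q$, consists of all $p$ vertices of some value $2\xi>1$ and all $q$ vertices of value $2(1-\xi)$. These two sets have equal total weight, so $\xi=q/(p+q)$.

Call the sum of $y_i^2$ over a set of vertices its \emph{cost}. A block has cost
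\[
\gamma=4p\xi=4\xi(1-\xi)(p+q).
\]
If there is no block, $y$ is the indicator of a set of size at most $k$, and the conclusion of (P) follows from \eqref{kdef}. Suppose there is a block. We show that $2e<N$ unless $n=7$.

Build $G$ from the core by adding the blocks in increasing order of $\xi$. Suppose the part already built has $\nu$ vertices and cost $c$. Then $c\ge4\xi(1-\xi)\nu$, and the next block increases twice the number of edges by
\[
\Delta=p(2\nu+2q+p-1).
\]

Call the block \emph{light} if $r=q/p<2$. Then $p\ge2$ and $\gamma>4$. Also $8\xi^2(1-\xi)\ge1$, so $2p\nu\le\gamma c$. Moreover,
\[
\frac{3\gamma^2}4-\frac\gamma2-p(2q+p-1)=\frac{p(r-1)}{(1+r)^2}\{p(1+5r-2r^2)-(1+r)\}\ge0 .
\]
Hence
\begin{equation}\label{light}
\Delta\le\gamma\Bigl(c+\frac{3\gamma}4-\frac12\Bigr)\le(c+\gamma)(c+\gamma-1)-c(c-1).
\end{equation}

Otherwise call the block \emph{heavy}. Then $\xi\ge2/3$ and $\gamma\ge8/3$. With $\nu'=\nu+p+q\le n$, we have $\Delta=p\{2\xi\nu'+(1-\xi)(\nu+\nu')-1\}$. Therefore
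\begin{equation}\label{heavy}
\frac\Delta\gamma\le\frac n2+\frac{2c+\gamma}{16\xi^2}-\frac1{4\xi}\le\frac n2+\frac{9(2c+\gamma)}{64}-\frac38 .
\end{equation}
Equivalently, $\Delta\le\Phi(c+\gamma)-\Phi(c)$, where $\Phi(c)=9c^2/64+(4n-3)c/8$. Equality requires $\xi=2/3$ and $\nu'=n$.

If there is a heavy block, let $a\in[0,k-8/3]$ be the total cost of the core and the light blocks. Then \eqref{light} and \eqref{heavy} give
\[
2e\le a(a-1)+\Phi(k)-\Phi(a).
\]
If all blocks are light, let $\gamma\in[4,k]$ be the cost of the last one. Then \eqref{light} gives
\[
2e\le k(k-1)-\gamma(k-3\gamma/4-1/2).
\]
These bounds are convex in $a$ and $\gamma$, respectively. Evaluating at the endpoints,
\begin{equation}\label{four}
2e\le\max\Bigl\{\Phi(k),\ \frac{3k^2}4-\frac k2,\ k^2-\frac{67k}{12}+\frac{4n}3+\frac{70}9,\ k^2-5k+14\Bigr\}.
\end{equation}

For $n\ge15$, the inequalities $(k-1)(k-2)\le N<k(k-1)$ give $0.7n\le k\le0.71n+1.2$. The first two terms in \eqref{four} are then at most $0.426n^2+0.58n<N$, and the last two are less than $(k-1)(k-2)$.

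For $8\le n\le14$, the values are as follows, with the maximum rounded up.
\[
\begin{array}{c|ccccccc}
n&8&9&10&11&12&13&14\\\hline
k&6&7&8&8&9&10&11\\
\text{maximum in \eqref{four}}&26.9&35.8&46&50&62.1&75.4&89.9\\
N&28&36&45&55&66&78&91
\end{array}
\]
For $n=10$, the equality $2e=46$ would force $a=0$ and a first block with $q=2p$ and $p+q=10$. This is impossible, so $2e\le44<N$.

For $n=5,6,7$ we have $k=n-1$. Blocks containing three vertices of value above $1$ would cost more than $6$. With one such vertex, the core has at most $k-3$ vertices, so $e\le n-1+\binom{k-3}2<N/2$. With two, the blocks cost at least $24/5$, so $n\ge6$ and the core is empty. For $n=6$, the only possibility is a block of type $(2,3)$, with $e=7<N/2$. This proves (P) for $n\ne7$.

For $n=7$, the requirement $e\ge11$ leaves only a block of type $(2,5)$, whose cost is $40/7$. A core alone needs cost at least $6$. So the vector in \eqref{ydef} satisfies $7/(1+t_1^2)\ge40/7$, that is, $t_1^2\le9/40$. The data $(1,1,0,0,0,0,0)$ attain this value, and Theorem \ref{thm2} is proved.

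\end{document}
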